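# Error-Aware Imitation in Heterogeneous Adaptive Networks: Exponential Fitness or Arbitrary Mean Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the evolutionary formulation of diffusion LMS due to Jiang, Chen and Liu, each node weights its neighbors by a fitness that decreases with their measured error. The weights follow a birth-death (BD), death-birth (DB) or imitation (IM) rule, and the proposed fitness is a power or an exponential. We ask what such a network optimizes when the nodes' mean-square errors have different minimizers. We answer this for the mean dynamics, a differential equation that the algorithm provably follows over finite horizons for Gaussian data, small step size and slow error averaging. Under BD, every fitness has a potential. Under IM, the exponential fitness has a potential on every graph. With any other smooth, positive, nonincreasing and nonconstant fitness, IM is universal: on every sufficiently large connected graph of bounded degree, suitable linear regression data make the mean dynamics approximate any prescribed vector field on a ball, up to a change of time. Limit cycles occur with two taps and chaotic attractors with three, although all costs are convex quadratics. The power form remains universal on trees when all nodes have the same regressor and noise statistics. We also give an eight-node ring that oscillates, and a local step-size correction that restores the potential.

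**Index Terms**—Adaptive networks, diffusion LMS, graphical evolutionary game, error-aware combination, potential function, limit cycle.

## I. Introduction

An adaptive network is a group of nodes that estimate a parameter from streaming data by alternating local filtering with neighborhood averaging. At time $t$, node $i$ observes

$$d_i(t)=u_{i,t}w_i^0+v_i(t). \tag{1}$$

The $1\times M$ regressor $u_{i,t}$ has covariance $R_i\succ0$, and the noise $v_i(t)$ has variance $\sigma_i^2>0$. We take all regressors and noises to be real, zero-mean, Gaussian and independent. The mean-square error (MSE) of node $i$ is

$$J_i(w)=\sigma_i^2+(w-w_i^0)^TR_i(w-w_i^0). \tag{2}$$

Jiang, Chen and Liu [1] interpret the averaging step as strategy updating in a graphical evolutionary game. This leads them to error-aware algorithms, in which a node with running error $\beta$ has fitness $\beta^{-\lambda}$ or $e^{-\lambda\beta}$. They offer these two forms as examples among many possible ones, and the power form performs better in their simulations.

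In [1], all the $w_i^0$ coincide, so every node pulls toward the same point. This property is lost as soon as the filter is too short. In fact, every instance of (1) is a common-parameter model with one tap omitted. To see this, fix any $w^0$, split $v_i$ into independent halves $v_i'+v_i''$, and put $\tilde u_{i,t}=u_{i,t}(w_i^0-w^0)+v_i'(t)$. Then $d_i(t)=u_{i,t}w^0+\tilde u_{i,t}\cdot 1+v_i''(t)$ at every node.

When the minimizers differ, a network with fixed weights settles near a compromise [2]. In an error-aware network, the compromise determines the errors, the errors determine the weights, and the weights move the compromise. *Does this loop optimize anything, and does the form of the fitness matter?*

Our contributions concern the mean dynamics, which Theorem 1 links to the stochastic algorithm. Throughout, a fitness function is smooth, positive, nonincreasing and nonconstant.

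1. We show that BD has a potential for every fitness, and that IM with exponential fitness increases the total pair fitness on every graph (Theorem 2).
2. For every nonexponential fitness, we show that IM and DB can approximate arbitrary dynamics on every sufficiently large connected graph of bounded degree, using only costs of the form (2). DB can do so even with exponential fitness if enough edges join nodes of different degrees (Theorem 3). This is the main result.
3. For IM with the power form, we show that varying the $w_i^0$ alone suffices. This holds on suitable trees for every $\lambda>0$, and on all large connected bounded-degree graphs for $\lambda>\max\{M,2\}/4$. For white regressors and $\lambda\ge1/2$, the latter condition has the right order in $M$ (Theorem 4).
4. We exhibit an attracting limit cycle on a ring of eight nodes with two taps and $\lambda=2$ (Theorem 5).

Section II reviews earlier work, and Section III derives the mean dynamics. Sections IV and V treat the convergent and the universal cases. Section VI works out the ring, and Section VII concludes.

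## II. Related Works

For fixed weights and strongly convex costs, Chen and Sayed [2] prove that the noise-free diffusion recursion is a contraction at small step sizes, and that the nodes approach a Pareto optimal point. Diffusion LMS under model (1) is analyzed in [3]. Zhao and Sayed [4] allow random weights, but require them to be independent of the data. Data-dependent weights are designed in [1] and [5], and inverse-loss weights have recently been proposed for decentralized training [6].

With a central server, weighting each gradient by a function of its own loss amounts to minimizing a transformed objective. Power weights give the objective of [7], and exponential weights give the tilted risk of [8]. These are the closest precedents for Theorem 2, whose BD part is the same observation. On a graph, however, the influence of a node under IM or DB also depends on its neighbors' losses, and that argument no longer applies.

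Cycling is known in other learning models. Charles and Rush [9] exhibit periodic motion of federated averaging with nonconvex losses and several local steps. Letcher [10] proves nonconvergence in games, where different players control different variables. Theorems stating that a model class contains essentially all dynamics go back to Smale's work on competing species [11]; see [12] for learning in matrix games. We know of no such theorem for diffusion adaptation. Here all nodes agree on one estimate, and each descends a convex quadratic.

Our proofs borrow the Hahn–Banach approach to density from Cybenko [13], and a differentiation argument from Leshno, Lin, Pinkus and Schocken [14]. Their theorems allow coefficients of both signs. A network supplies only positive coefficients, and each edge comes with the self-interaction terms of its endpoints. Lemma 3 deals with these two constraints, and the exponential exception appears there.

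## III. Error-Aware Network Formulation

### A. Fitness and Update Rules

The graph is undirected and connected, with $N\ge2$ nodes. As in [1], the neighborhood $\mathcal N_i$ contains $i$, and the degree is $n_i=|\mathcal N_i|$. Node $i$ runs

$$
\begin{aligned}
e_{i,t}&=d_i(t)-u_{i,t}w_{i,t}, &\qquad \psi_{i,t}&=w_{i,t}+\mu u_{i,t}^Te_{i,t},\\
\beta_{i,t+1}&=(1-\nu)\beta_{i,t}+\nu e_{i,t}^2, & w_{i,t+1}&=\sum_{j\in\mathcal N_i}a_{ij}(\beta_{t+1})\psi_{j,t}.
\end{aligned}\tag{3}
$$

Here $\beta_t=(\beta_{1,t},\dots,\beta_{N,t})$, and the same a priori error drives both the filter and the MSE estimate.

A *fitness function* is a $C^\infty$, nonincreasing, nonconstant map $\varphi:(0,\infty)\to(0,\infty)$. It is *exponential* if $\varphi(s)=Ce^{-\lambda s}$, that is, if $\varphi'/\varphi$ is constant. The power form $s^{-\lambda}$ is nonexponential. So is the weak-selection form $1-\alpha+\alpha/s$, for every $0<\alpha<1$.

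Put $f_i=\varphi(\beta_i)$ and $S_i=\sum_{j\in\mathcal N_i}f_j$. Table I lists the three rules of [1]. In each, $a_{ii}>0$ is chosen so that the row sums to one.

**Table I. Update rules and node influences.**

| Rule | $a_{ij}$ for $j\in\mathcal N_i\setminus\{i\}$ | Influence $q_i$ |
|---|---|---|
| BD | $f_j/(n_j\sum_{k=1}^N f_k)$ | $f_i/n_i$ |
| DB | $f_j/(n_iS_i)$ | $n_if_iS_i$ |
| IM | $f_j/S_i$ | $f_iS_i$ |

In all three cases $q_ia_{ij}=q_ja_{ji}$. Hence the normalized influences $p_i=q_i/\sum_kq_k$ satisfy $\sum_ip_ia_{ij}=p_j$.

### B. Mean Dynamics

Write $J=(J_1,\dots,J_N)$. The *network field* and its normalization are

$$X(w)=-\sum_iq_i(J(w))\nabla J_i(w),\qquad Z(w)=2\sum_iq_i(J(w)).$$

The *mean dynamics* is

$$\dot w=X(w)/Z(w). \tag{4}$$

Since $Z>0$, it has the same oriented orbits as $\dot w=X(w)$. Its solutions are bounded in forward time, because $w^T\nabla J_i(w)>0$ for every $i$ when $|w|$ is large.

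*Theorem 1:* Fix the graph, the data model, a fitness function, a rule from Table I, $T>0$ and $\theta\in(0,1)$. Let $w(\cdot)$ solve (4). Run (3) with $\nu=\mu^\theta$, with $w_{i,0}=w(0)$ for all $i$, and with fixed $\beta_{i,0}>0$. Then, as $\mu\to0$,

$$\max_i\ \max_{0\le t\le T/\mu}|w_{i,t}-w(\mu t)|\to0\quad\text{in probability}.$$

*Proof:* The proof is given in the Appendix. ∎

A periodic orbit of (4) is therefore followed by the actual algorithm for any prescribed number of turns, once $\mu$ is small enough. Reducing the step size slows this oscillation without shrinking it.

## IV. Convergence Analysis

Let $\Phi$ be an antiderivative of $\varphi$, and define the *total pair fitness*

$$W(w)=\sum_i\sum_{j\in\mathcal N_i}\varphi(J_i(w))\,\varphi(J_j(w)).$$

*Theorem 2:* The following hold for every connected graph and all costs (2).

(a) Under BD with any fitness function, $X=-\nabla\sum_i\Phi(J_i)/n_i$.

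(b) Under IM with $\varphi(s)=Ce^{-\lambda s}$, equation (4) is $\dot w=(4\lambda)^{-1}\nabla\log W$.

In both cases every solution approaches the set of equilibria, and it converges to a single equilibrium if $\varphi$ is analytic. Moreover, for any fitness function, DB and IM have the same mean dynamics on regular graphs, and all three rules have the same mean dynamics on complete graphs.

*Proof:* Part (a) is the chain rule. For (b), symmetry of the neighbor relation gives

$$\nabla W=2\sum_iS_i\,\varphi'(J_i)\nabla J_i. \tag{5}$$

If $\varphi'=-\lambda\varphi$, this equals $2\lambda X$, and under IM we have $Z=2W$.

In both cases, solutions are bounded gradient trajectories, up to a time change whose rate is bounded above and below. LaSalle's principle gives convergence to the set of equilibria. A bounded trajectory of an analytic gradient field converges to a point, by Łojasiewicz's theorem [15].

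Finally, $n_i$ does not depend on $i$ on a regular graph, and neither does $S_i$ on a complete graph. These factors then cancel from $p_i$. ∎

**Remark:** Equation (5) suggests a local correction for any fitness with $\varphi'<0$. Under IM, let node $i$ use the step size $\mu\kappa(\beta_{i,t})$, where $\kappa=-\varphi'/\varphi$. The proof of Theorem 1 applies with $\nabla J_i$ replaced by $\kappa(J_i)\nabla J_i$ in $X$, and the network field becomes $\frac12\nabla W$. For the power form, the corrected step size is $\mu\lambda/\beta_{i,t}$, which needs no extra communication.

## V. Universality Analysis

Fix a closed ball $\mathcal B\subset\mathbb R^M$, a $C^1$ vector field $Y$ on $\mathcal B$, and $\delta>0$. We say that a network *reproduces $Y$ within $\delta$* if

$$\|\gamma X-Y\|_{C^1(\mathcal B)}<\delta\quad\text{for some constant }\gamma>0.$$

Inside $\mathcal B$, the orbits of (4) are then exactly those of a $\delta$-perturbation of $Y$.

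### A. Two Approximation Lemmas

Let $\mathcal Q$ be the set of costs of the form (2), that is, the everywhere positive, strictly convex quadratics. A *test field* is a smooth, compactly supported map $m:\mathbb R^M\to\mathbb R^M$. We write $\langle m,P\rangle=\int m^TP\,dw$.

*Lemma 1:* Let $\mathcal F$ be a translation-invariant family of smooth vector fields on $\mathbb R^M$. Suppose that $m=0$ is the only test field with $\langle m,P\rangle\ge0$ for all $P\in\mathcal F$. Then there are $\gamma>0$ and $P_1,\dots,P_K\in\mathcal F$, possibly repeated, such that $\|\gamma\sum_kP_k-Y\|_{C^1(\mathcal B)}<\delta$.

*Proof:* The fields $\gamma\sum_kP_k$ include all positive rational combinations of members of $\mathcal F$. Their closure in $C^1(\mathcal B)$ is therefore a closed convex cone. If this cone is proper, the Hahn–Banach theorem gives a nonzero continuous linear functional $L$ that is nonnegative on it. Restrictions of smooth fields are dense in $C^1(\mathcal B)$, so $L$ defines a nonzero, compactly supported vector distribution.

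For a mollifier $\chi\ge0$, the convolution $m=L*\chi$ is a test field, and

$$\langle m,P\rangle=\int\chi(x)\,L\big(P(\cdot+x)\big)\,dx\ge0\qquad(P\in\mathcal F).$$

Thus $L*\chi=0$ for every such $\chi$. This forces $L=0$, a contradiction. ∎

*Lemma 2:* A continuous, compactly supported function $h:\mathbb R^M\to\mathbb R$ vanishes identically under either of the following conditions.

(a) For some smooth nonpolynomial function $g$ on $(0,\infty)$, we have $\int h\,g(U)\,dw=0$ for all $U\in\mathcal Q$.

(b) For some $\lambda,\sigma^2>0$ and $R\succ0$, we have $\int h(w)[\sigma^2+(w-a)^TR(w-a)]^{-\lambda}dw=0$ for all $a\in\mathbb R^M$.

*Proof:* (a) Take $U=s+r|w-a|^2$, differentiate $k$ times in $r$, and let $r\downarrow0$. This gives $g^{(k)}(s)\int h|w-a|^{2k}dw=0$. For each $k\ge0$, some $s$ has $g^{(k)}(s)\ne0$, so all these integrals vanish. Summing the exponential series shows that the convolution of $h$ with $e^{-|w|^2}$ is zero. Taking Fourier transforms gives $h=0$.

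(b) Multiply by $h(a)$, integrate over $a$, and use $s^{-\lambda}=\Gamma(\lambda)^{-1}\int_0^\infty y^{\lambda-1}e^{-ys}dy$. The result is a positive mixture of the numbers

$$\iint h(w)h(a)e^{-y(w-a)^TR(w-a)}\,dw\,da.$$

A Gaussian has a positive Fourier transform, so each of these numbers is positive unless $h=0$. ∎

### B. General Fitness Functions

*Theorem 3:* Fix a fitness function $\varphi$, a degree bound $\Delta$, and $\mathcal B,Y,\delta$ as above. There is an $N_0$ such that the following hold on every connected graph with all $n_i\le\Delta$.

(a) Suppose that $\varphi$ is not exponential and $N\ge N_0$. Then, for each of the rules IM and DB, there are costs $J_i\in\mathcal Q$ for which the network reproduces $Y$ within $\delta$.

(b) Suppose that $\varphi$ is exponential and at least $N_0$ edges join nodes of different degrees. Then the same conclusion holds for DB.

The construction places active pairs of nodes on well-separated edges, and gives every other node a large, nearly constant cost. Put $\varphi_\infty=\lim_{s\to\infty}\varphi(s)$. Consider an edge whose endpoints have degrees $(n,n')$ and costs $U,V\in\mathcal Q$. Its limiting contribution to $X$ will be

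$$
\begin{aligned}
P_{U,V}={}&-c\,\varphi(U)\big[\varphi(U)+\varphi(V)+(n-2)\varphi_\infty\big]\nabla U\\
&-c'\varphi(V)\big[\varphi(U)+\varphi(V)+(n'-2)\varphi_\infty\big]\nabla V,
\end{aligned}\tag{6}
$$

where $(c,c')=(1,1)$ for IM and $(c,c')=(n,n')$ for DB.

*Lemma 3:* Fix $n,n'\ge2$. Suppose that $\varphi$ is not exponential or that $c\ne c'$. Then the family $\{P_{U,V}:U,V\in\mathcal Q\}$ satisfies the hypothesis of Lemma 1.

*Proof:* The family is translation invariant because $\mathcal Q$ is. Let $m$ be a test field supported in $\{|w|\le\rho\}$, with $\langle m,P_{U,V}\rangle\ge0$ for all $U,V$. Note that $\varphi$ is not a polynomial, since it is nonconstant and bounded on $[1,\infty)$. Below, $b$ denotes an arbitrary unit vector.

*Case 1: $s\varphi(s)$ is unbounded on $[1,\infty)$.* Let $s_k$ maximize $s\varphi(s)$ on $[1,k]$. Then $s_k\to\infty$ and $\epsilon_k:=(s_k\varphi(s_k))^{-1/2}\to0$. Define

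$$V_k(w)=s_k\big[1+\epsilon_k(b^Tw-2\rho)+\epsilon_k^2|w|^2\big].$$

The bracket has minimum $3/4-2\rho\epsilon_k$, so $V_k\in\mathcal Q$ for large $k$. For large $k$ we also have $1\le(1-3\rho\epsilon_k)s_k\le V_k\le s_k$ on the support of $m$. There, monotonicity and the choice of $s_k$ give

$$1\le\frac{\varphi(V_k)}{\varphi(s_k)}\le\frac{s_k}{V_k}\to1.$$

Since $\nabla V_k=s_k\epsilon_k(b+2\epsilon_kw)$, it follows that $\epsilon_k\varphi(V_k)\nabla V_k\to b$. Hence, uniformly on the support of $m$,

$$\epsilon_kP_{U,V_k}\to-c'\big[\varphi(U)+(n'-1)\varphi_\infty\big]b.$$

Using both $b$ and $-b$, we obtain $\int[\varphi(U)+(n'-1)\varphi_\infty]\,m\,dw=0$ for every $U\in\mathcal Q$. Lemma 2(a), applied to each component, gives $m=0$.

*Case 2: $\varphi(s)\le C/s$ on $[1,\infty)$.* Now $\varphi_\infty=0$. The function $\Psi(s)=\int_s^\infty\varphi(x)^2dx$ satisfies $0<\Psi(s)\le C^2/s$ for $s\ge1$.

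We first show that $\operatorname{div}m=0$. Since $P_{U,U}=2(c+c')\nabla[\Psi(U)]$, integration by parts gives

$$\int\Psi(U)\operatorname{div}m\,dw\le0\qquad(U\in\mathcal Q).$$

Let $H(x)$ be the integral of $\operatorname{div}m$ over the hyperplane $b^Tw=x$. Take $U=1+r^2(b^Tw-y)^2+\epsilon|w|^2$ and let $\epsilon\downarrow0$. For all $r>0$ and $y\in\mathbb R$, this yields

$$\int r\,\Psi\big(1+r^2(x-y)^2\big)H(x)\,dx\le0.$$

The function $\Psi(1+x^2)$ is positive and integrable, and $H$ is continuous with compact support. Letting $r\to\infty$ therefore gives $H(y)\le0$. But $\int H=\int\operatorname{div}m=0$, so $H\equiv0$. Thus the Fourier transform of $\operatorname{div}m$ vanishes on the line $\mathbb Rb$. Since $b$ is arbitrary, $\operatorname{div}m=0$, and $m$ annihilates every gradient field.

Next, expanding (6) gives

$$
\begin{aligned}
P_{U,V}={}&\nabla\big[c\Psi(U)+c'\Psi(V)-c'\varphi(U)\Phi(V)\big]\\
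&-\big[c\,\varphi(U)\varphi(V)-c'\varphi'(U)\Phi(V)\big]\nabla U.
\end{aligned}
$$

Only the second line contributes to $\langle m,P_{U,V}\rangle$. Fix $V$, and define the vectors

$$I_0=\int\varphi(V)\,m\,dw,\qquad I_1=\int\Phi(V)\,m\,dw.$$

Take $U=s(1+\epsilon b^Tw+\epsilon^2|w|^2)\in\mathcal Q$, divide by $s\epsilon$, and let $\epsilon\downarrow0$. Using both $b$ and $-b$ gives the first identity below. The same argument applied to $P_{V,U}$ gives the second:

$$c\,\varphi(s)I_0=c'\varphi'(s)I_1,\qquad c'\varphi(s)I_0=c\,\varphi'(s)I_1\qquad(s>0). \tag{7}$$

If $\varphi$ is not exponential, then $\varphi'/\varphi$ takes two different values, and the first identity forces $I_1=I_0=0$. If $c\ne c'$, the two identities give $(c^2-c'^2)\varphi(s)I_0=0$. In either case $I_0=0$ for every $V\in\mathcal Q$, and Lemma 2(a) gives $m=0$. ∎

*Proof of Theorem 3:* Fix the rule. Call a degree pair $(n,n')\in\{2,\dots,\Delta\}^2$ *admissible* if Lemma 3 applies to it. In (a) all pairs are admissible, and in (b) those with $n\ne n'$ are. For each admissible pair, Lemmas 1 and 3 provide $\gamma>0$ and a finite list of costs $(U_k,V_k)$ with

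$$\Big\|\gamma\sum_kP_{U_k,V_k}-Y\Big\|_{C^1(\mathcal B)}<\delta. \tag{8}$$

Let $K$ bound the lengths of all these lists, for both rules, and put $N_0=2K\Delta^4+1$.

In both (a) and (b), at least $2K\Delta^4$ edges have an admissible degree pair. Hence at least $2K\Delta^2$ edges share one such pair. Select edges from this class greedily. After selecting $\{i,j\}$, discard all edges that meet $\mathcal N_i\cup\mathcal N_j$; there are fewer than $2\Delta^2$ of them. This produces $K$ disjoint edges, no two of which are joined by another edge.

Assign the listed costs $(U_k,V_k)$ to the endpoints of as many of these edges as the list requires, matching the degrees $(n,n')$. Give every remaining node the cost $s+\epsilon|w|^2$. Let $\epsilon\downarrow0$ and then $s\to\infty$. At the remaining nodes, the cost gradient tends to $0$ and the fitness tends to $\varphi_\infty$, both in $C^1(\mathcal B)$. Hence $X\to\sum_kP_{U_k,V_k}$ in $C^1(\mathcal B)$. Since (8) is strict, some finite $s$ and positive $\epsilon$ suffice. ∎

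### C. Power Form with Identical Sensors

Theorem 3 uses very different regressor and noise statistics at different nodes. For the power-form algorithm of [1], this freedom is not needed.

*Theorem 4:* Consider IM with $\varphi(s)=s^{-\lambda}$. Prescribe a common covariance $R_i=R\succ0$ and a common noise variance $\sigma_i^2=\sigma^2>0$, and fix $\mathcal B,Y,\delta,\Delta$.

(a) For every $\lambda>0$, there are a tree (with no degree bound) and vectors $w_i^0$ for which the network reproduces $Y$ within $\delta$.

(b) If $\lambda>\max\{M,2\}/4$, such vectors exist on every sufficiently large connected graph with all $n_i\le\Delta$.

(c) If $R=I$ and $1/2\le\lambda\le M/(2\Delta+4)$, then $\operatorname{div}X<0$ everywhere, for every graph with all $n_i\le\Delta$ and all $w_i^0$. In particular, the field $Y(w)=w$ cannot be reproduced with arbitrary accuracy.

*Proof:* Write $U_a(w)=\sigma^2+(w-a)^TR(w-a)$ and $F_a=U_a^{-\lambda}$. Define

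$$D_a=-F_a^2\nabla U_a,\qquad E_{a,a'}=-F_aF_{a'}\nabla(U_a+U_{a'}).$$

With $a_i=w_i^0$, the network field is

$$X=\sum_iD_{a_i}+\sum_{\text{edges }\{i,j\}}E_{a_i,a_j}. \tag{9}$$

Let $b$ be a unit vector, and put $a'=rR^{-1}b$ and $\epsilon_r=2rF_{a'}(0)$. Then $\nabla U_{a'}=2Rw-2rb$. As $r\to\infty$, we have $F_{a'}(0)\asymp r^{-2\lambda}$, and $F_{a'}/F_{a'}(0)\to1$ uniformly on compact sets. Consequently, uniformly on compact sets,

$$E_{a,a'}/\epsilon_r\to F_a\,b,\qquad D_{a'}/\epsilon_r\to0. \tag{10}$$

(a) Consider the translation-invariant family $\{E_{a,a'}+D_{a'}\}$. If a test field $m$ pairs nonnegatively with all its members, then (10) with $\pm b$ gives $\int F_a\,m\,dw=0$ for all $a$. So $m=0$ by Lemma 2(b). Lemma 1 now gives an approximation $\gamma\sum_{k=1}^K(E_{a_k,a_k'}+D_{a_k'})$ of $Y$ within $\delta$.

Take a path whose nodes have minimizers $a_1,\dots,a_K$. Attach to its $k$th node $\ell$ leaves with minimizer $a_k'$. By (9),

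$$X=\ell\sum_k(E_{a_k,a_k'}+D_{a_k'})+X_0,$$

where $X_0$ does not depend on $\ell$. For large $\ell$, the field $(\gamma/\ell)X$ is within $\delta$ of $Y$.

(b) Consider the family $P_{a,a'}=D_a+D_{a'}+E_{a,a'}$, and let a test field $m$ pair nonnegatively with all its members. Fix $P=P_{a,a'}$. By translation invariance, the continuous function $g(x)=\langle m,P(\cdot+x)\rangle$ is nonnegative.

The field $P$ is odd about $x_0=(a+a')/2$, so its integral over every ball centered at $x_0$ is zero. Also, $|P(w)|=O(|w|^{1-4\lambda})$ at infinity. For $w$ in the support of $m$, the balls of radius $r$ about $w$ and about $x_0$ differ by a set of volume $O(r^{M-1})$, on which $|P|=O(r^{1-4\lambda})$. Therefore

$$\int_{|x|\le r}g(x)\,dx=O(r^{M-4\lambda})\to0,$$

and so $g\equiv0$. Thus $m$ annihilates every $P_{a,a'}$. Since $P_{a,a}=4D_a$, it annihilates every $D_a$, and hence every $E_{a,a'}$. As in (a), it follows that $m=0$.

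Apply Lemma 1, and place the resulting pairs on separated edges as in the proof of Theorem 3. Give all other nodes a common minimizer $a'$, and let $|a'|\to\infty$. Since $\lambda>1/2$, both $F_{a'}$ and $F_{a'}\nabla U_{a'}$ tend to zero in $C^1(\mathcal B)$. Only the selected pairs survive in (9), which proves (b).

(c) Here $X=-2\sum_i\sum_{j\in\mathcal N_i}f_if_j(w-a_i)$, with $f_i=J_i^{-\lambda}$. Since $|w-a_i|^2<J_i$,

$$\operatorname{div}X<2\sum_i\sum_{j\in\mathcal N_i}f_if_j\Big[-M+2\lambda+2\lambda\sqrt{J_i/J_j}\Big].$$

For $\lambda\ge1/2$ we have $f_i\sqrt{J_i/J_j}\le\max\{f_i,f_j\}\le f_i+f_j$. Hence

$$\sum_i\sum_{j\in\mathcal N_i}f_if_j\sqrt{J_i/J_j}\le W+\Delta\sum_jf_j^2\le(1+\Delta)W.$$

It follows that $\operatorname{div}X<2W[2\lambda(\Delta+2)-M]\le0$, whereas the field $Y(w)=w$ has divergence $M$. ∎

### D. Cycles and Chaos

*Corollary 1:* In each setting of Theorem 3 and of Theorem 4(a),(b), with the size threshold large enough, the mean dynamics can have at least any prescribed number of attracting limit cycles if $M\ge2$. It can have a chaotic hyperbolic attractor if $M\ge3$. Consequently, for $M\ge2$, the property that all solutions approach the set of equilibria, on all graphs and for all data (1), holds:

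- under BD, for every fitness function;
- under IM, exactly for the exponential fitness functions;
- under DB, for no fitness function.

*Proof:* Choose $Y$ with the required number of hyperbolic attracting cycles in the interior of $\mathcal B$, or with a suspended Plykin attractor there. Let any extra coordinates contract linearly. A hyperbolic attractor persists, up to an orbit-preserving homeomorphism, under every sufficiently small $C^1$ perturbation of the field [16, Chs. 17–18]. Now apply Theorem 3 or 4 with small $\delta$. The final list follows from this and Theorem 2. For DB with exponential fitness, use a long path with one leaf attached to each node. ∎

## VI. An Explicit Example

The preceding proofs give no bound on the network size. The following example shows that oscillation also occurs in a small regular network with moderate parameters.

Identify $\mathbb R^2$ with $\mathbb C$. On a ring of eight nodes with $R_i=I_2$, let the minimizers be, in order,

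$$1,\ \mathrm i,\ \mathrm i,\ -1,\ -1,\ -\mathrm i,\ -\mathrm i,\ 1.$$

As in [1], there are two noise levels. The odd-numbered nodes are good, with variance $1/(2z)-1$. The even-numbered nodes are common, with variance $1/z-1$. At $z_0=11/68$ these variances are $23/11$ and $57/11$.

*Theorem 5:* Let $\varphi(s)=s^{-2}$. For all $z>z_0$ sufficiently close to $z_0$, the mean dynamics of this ring has an attracting limit cycle under IM and under DB. Under BD, every solution converges.

*Proof:* By Theorem 2, only IM needs to be treated. Shifting the ring by two nodes multiplies the minimizers by $\mathrm i$, so $X(\mathrm iw)=\mathrm iX(w)$. Hence

$$X(w)=8z^4\big[Aw+B|w|^2w+B'\bar w^3\big]+O(|w|^5),$$

where $A,B,B'$ depend on $z$.

For a node with minimizer $a$ and noise variance $\sigma^2$, put $y=1/(1+\sigma^2)$ and $\tau=\bar aw+a\bar w$. Its fitness is

$$f=y^2\big[1+2y\tau+(3y^2\tau^2-2y|w|^2)+(4y^3\tau^3-6y^2\tau|w|^2)+O(|w|^4)\big].$$

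By (9), an edge contributes $2ff'(a+a'-2w)$ to $X$, where primes refer to the second endpoint. A node contributes half of this expression, with both endpoints taken equal.

In $ff'(a+a'-2w)/(yy')^2$, the coefficient of $w$ is $2(a+a')(y\bar a+y'\bar a')-2$. The real part of the coefficient of $|w|^2w$ is found by multiplying by $\bar w$ and averaging the real quartic terms over $|w|=1$. Put $c=\operatorname{Re}(a\bar a')$. The averages of $\tau^2,\ \tau\tau',\ \tau^4,\ \tau^3\tau',\ \tau^2\tau'^2$ are $2,\ 2c,\ 6,\ 6c,\ 2+4c^2$, respectively. The required real part is therefore

$$
\begin{aligned}
&12(1+c)(y^3+y'^3)+6(1+c)(1+2c)yy'(y+y')\\
&\quad-(18+6c)(y^2+y'^2)-(8+24c)yy'+4(y+y').
\end{aligned}
$$

Table II evaluates these formulas over one of the four periods of the ring.

**Table II. Contributions of one period.**

| Term | Weight | To $A$ | To $\operatorname{Re}B$ |
|---|---|---|---|
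| Node 1 | $16$ | $8z-1$ | $480z^3-160z^2+8z$ |
| Node 2 | $1$ | $4z-1$ | $60z^3-40z^2+4z$ |
| Edge $\{1,2\}$ | $4$ | $6z-2+2\mathrm iz$ | $144z^3-106z^2+12z$ |
| Edge $\{2,3\}$ | $4$ | $12z-2$ | $432z^3-184z^2+12z$ |

The weighted sums are

$$A=204z-33+8\mathrm iz,\qquad\operatorname{Re}B=10044z^3-3760z^2+228z.$$

At $z_0$, the eigenvalues $8z^4A$ and $8z^4\bar A$ cross the imaginary axis from left to right, with nonzero speed and nonzero frequency. There are no quadratic terms, so the first Lyapunov coefficient has the sign of $\operatorname{Re}B(z_0)=-18.99\ldots<0$. These are the hypotheses of the supercritical Hopf bifurcation theorem [17, Ch. 3], which gives an attracting limit cycle for $z$ slightly above $z_0$. ∎

## VII. Conclusion

When the nodes have different minimizers, the form of the fitness decides whether the mean dynamics of error-aware imitation is guaranteed to settle. The exponential form has a potential on every graph. Every other fitness function, including every power, can produce essentially arbitrary dynamics from linear regression data on large bounded-degree graphs. The power form can be made convergent by using the BD rule, or by dividing each node's step size by its running error.

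The universality theorems are worst-case statements, and they do not say how often cycling occurs for typical data. Their link to the stochastic algorithm holds over finite horizons, with $\nu=\mu^\theta$ and a step size that must be small relative to the given network. The case of a fixed forgetting factor is not treated here.

## Appendix: Proof of Theorem 1

We follow the ODE method of stochastic approximation [18]. Constants denoted by $C$ do not depend on $\mu$.

Choose a closed ball $\mathcal K$ containing the unit neighborhood of $w([0,T])$. Let $\zeta$ be the first time at which some $w_{i,t}$ lies outside $\mathcal K$. For $t<\zeta$, put

$$\xi_{i,t}=u_{i,t}^Te_{i,t}+\tfrac12\nabla J_i(w_{i,t}),\qquad\eta_{i,t}=e_{i,t}^2-J_i(w_{i,t}),$$

and set both to zero for $t\ge\zeta$. These are martingale differences with uniformly bounded moments of every order. The vector $\beta_t$ depends only on data before time $t$.

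Fix $0<\epsilon<\min\{\theta/2,1-\theta\}$. Apply Burkholder's inequality, Markov's inequality with a high moment, and a union bound. With probability tending to one, the following then hold for all $i$ and all $t\le T/\mu$:

$$
\begin{gathered}
|\xi_{i,t}|+|\eta_{i,t}|\le\mu^{-\epsilon},\qquad
\Big|\sum_{s<t}\nu(1-\nu)^{t-1-s}\eta_{i,s}\Big|\le\nu^{1/2}\mu^{-\epsilon},\\
\Big|\mu\sum_{s<t}\sum_ip_i(\beta_s)\xi_{i,s}\Big|\le\mu^{1/2-\epsilon}.
\end{gathered}\tag{11}
$$

We work on this event, up to time $\min\{\zeta,T/\mu\}$.

*Agreement.* By (11), $\beta_{i,t}$ is within $o(1)$ of a convex combination of $\beta_{i,0}$ and the values $J_i(w_{i,s})$, $s<t$. It therefore stays in a fixed compact subinterval of $(0,\infty)$. Hence all weights $a_{ij}$ with $j\in\mathcal N_i$ are at least some $c_0>0$.

Any product of $N$ consecutive combination matrices then has all entries at least $c_0^N$. Such a product multiplies the diameter of the set of estimates by at most $1-c_0^N$. Each LMS step moves an estimate by at most $C\mu^{1-\epsilon}$, and the initial diameter is zero. Thus

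$$|w_{i,t}-w_{j,t}|\le C\mu^{1-\epsilon},\qquad|w_{i,t}-w_{i,t-1}|\le C\mu^{1-\epsilon}. \tag{12}$$

*Error estimates.* Unroll the recursion for $\beta_{i,t}$ and use (11) and (12). For $t<\zeta$, this gives

$$|\beta_{i,t}-J_i(w_{i,t})|\le C(1-\nu)^t+C\mu^{1-\epsilon}/\nu+\nu^{1/2}\mu^{-\epsilon}. \tag{13}$$

The last two terms are $o(1)$ by the choice of $\epsilon$.

*Weighted mean.* Put $\bar w_t=\sum_ip_i(\beta_t)w_{i,t}$. Since $\sum_ip_ia_{ij}=p_j$, we have $\bar w_{t+1}=\sum_ip_i(\beta_{t+1})\psi_{i,t}$. Equivalently,

$$\bar w_{t+1}=\sum_ip_i(\beta_t)\psi_{i,t}+\sum_i\big[p_i(\beta_{t+1})-p_i(\beta_t)\big](\psi_{i,t}-\bar w_t).$$

Because $|\beta_{t+1}-\beta_t|\le C\nu\mu^{-\epsilon}$, the second sum is $O(\nu\mu^{1-2\epsilon})=o(\mu)$. By (12) and (13), uniformly for $t<\zeta$,

$$\bar w_{t+1}=\bar w_t+\mu\frac{X(\bar w_t)}{Z(\bar w_t)}+\mu\sum_ip_i(\beta_t)\xi_{i,t}+O\big(\mu(1-\nu)^t\big)+o(\mu).$$

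By (11) and $\mu/\nu\to0$, all partial sums of the last three terms are $o(1)$. The field $X/Z$ is Lipschitz on $\mathcal K$. The discrete Gronwall inequality therefore gives $|\bar w_t-w(\mu t)|=o(1)$, uniformly for $t\le\min\{\zeta,T/\mu\}$. By (12), the same holds for every $w_{i,t}$. For small $\mu$ this rules out $\zeta\le T/\mu$, and the theorem follows. ∎

## References

[1] C. Jiang, Y. Chen, and K. J. R. Liu, "Distributed adaptive networks: A graphical evolutionary game-theoretic view," *IEEE Trans. Signal Process.*, 2013; arXiv:1212.1245.

[2] J. Chen and A. H. Sayed, "Distributed Pareto optimization via diffusion strategies," arXiv:1208.2503.

[3] J. Chen, C. Richard, and A. H. Sayed, "Diffusion LMS over multitask networks," arXiv:1404.6813.

[4] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part I: Modeling and stability analysis," arXiv:1312.5434.

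[5] N. Takahashi, I. Yamada, and A. H. Sayed, "Diffusion least-mean squares with adaptive combiners: Formulation and performance analysis," *IEEE Trans. Signal Process.*, 2010.

[6] "Efficiency boost in decentralized optimization: Reimagining neighborhood aggregation with minimal overhead," arXiv:2509.22174.

[7] T. Li, M. Sanjabi, A. Beirami, and V. Smith, "Fair resource allocation in federated learning," *ICLR*, 2020.

[8] T. Li, A. Beirami, M. Sanjabi, and V. Smith, "Tilted empirical risk minimization," *ICLR*, 2021.

[9] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973.

[10] A. Letcher, "On the impossibility of global convergence in multi-loss optimization," *ICLR*, 2021; arXiv:2005.12649.

[11] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, 1976.

[12] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *COLT*, 2021.

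[13] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Systems*, 1989.

[14] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, 1993.

[15] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Univ. Bologna, 1984.

[16] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.

[17] Y. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 3rd ed. Springer, 2004.

[18] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.
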